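# Composite Objective Mirror Descent via Tangent Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of Duchi, Shalev-Shwartz, Singer and Tewari for composite objective mirror descent. The proof telescopes the tangent planes of the mirror map along a path that ends at the comparator. It needs no subgradient of the regularizer and no Bregman identity, and it leaves no terminal terms to discard. The original bound follows in full generality and with the same constants. We also show that the proof uses fewer instances of the hypotheses than the standard one, and that no derivation from the same list of hypotheses can use fewer.

## 1 Introduction and Problem Statement

In regularized online learning, a learner picks points $w_1,w_2,\dots$ from a convex set $\Omega$ and pays $f_t(w_t)+r(w_t)$ in round $t$. The convex loss $f_t$ varies with the round, while the convex regularizer $r$ is fixed. Performance against a comparator $u\in\Omega$ is measured by the regret

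$$R(T,u)=\sum_{t=1}^T\big[f_t(w_t)+r(w_t)-f_t(u)-r(u)\big].$$

Composite objective mirror descent (COMID) takes a subgradient $g_t$ of $f_t$ at $w_t$ and moves to

$$w_{t+1}=\operatorname*{argmin}_{w\in\Omega}\ \eta\langle g_t,w\rangle+\eta r(w)+B_\psi(w,w_t), \tag{1}$$

where $\eta>0$ and $B_\psi$ is the Bregman divergence of an $\alpha$-strongly convex function $\psi$. The main theorem of Duchi et al. (2010, Theorem 2) states that if $r\ge0$, then

$$R(T,u)\le\frac1\eta B_\psi(u,w_1)+r(w_1)+\frac{\eta}{2\alpha}\sum_{t=1}^T\|g_t\|_*^2 . \tag{2}$$

Our aim is a simpler proof of Eq. (2), and it rests on two observations. First, $B_\psi(\cdot,w_t)$ is $\psi$ minus its tangent plane at $w_t$. If we replace $\psi$ by its tangent plane at the minimizer $w_{t+1}$, the divergence becomes a difference of consecutive planes, which already telescopes. Second, the regret does not involve $w_{T+1}$, so we may put $u$ in its place. The sum then equals $B_\psi(u,w_1)$ exactly.

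After discussing earlier proofs and fixing notation, we give the whole argument in Section 4. The last two sections are not needed for it. Section 5 derives the logarithmic bound in the same way, and Section 6 measures how much has been simplified.

## 2 Related Work

The proof of Duchi et al. (2010) adapts that of Beck and Teboulle (2003). It writes an optimality condition for Eq. (1) using a subgradient of $r$, regroups inner products, and converts them to divergences with the three-point identity of Chen and Teboulle (1993). Later analyses place COMID in wider frameworks. These include stability and forward regret (Saha et al., 2012), reduction to follow-the-regularized-leader (McMahan, 2017), and a modular regret decomposition (Joulani et al., 2017).

The shortest earlier route that we know starts from the three-point inequality

$$F_t(w_{t+1})+B_\psi(u,w_{t+1})\le F_t(u), \tag{3}$$

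where $F_t$ is the objective in Eq. (1). See Chen and Teboulle (1993), Tseng (2008), Beck (2017, Chapter 9) and Chewi (2026, Section 10). Eq. (3) is obtained either from the three-point identity or from the convexity of $F_t-\psi$. One then applies it to all $T$ updates, uses strong convexity, sums, and discards $B_\psi(u,w_{T+1})$ and $r(w_{T+1})$ by their signs. This is the closest argument to ours, and we take it as the baseline.

Our ingredients are classical, and the contribution is their arrangement together with the lower bound of Section 6. Lemma 1 is the optimality condition for a convex function plus a differentiable one (Ekeland and Temam, 1976, Chapter II). For the update (1) it is equivalent to Eq. (3), so we prove it rather than cite it. The height of the tangent plane above the comparator is, up to sign, the Lyapunov function of Nemirovski and Yudin (1983). The freedom to alter quantities with index $T+1$ is folklore and is used, for example, by Orabona (2019). Our bound improves Eq. (2) by the term $-r(u)$. We do not claim this as new, since it also follows from Joulani et al. (2017) by setting their last regularizer $q_T$ to zero.

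## 3 Notation and Setting

The set $\Omega\subseteq\mathbb R^d$ and the functions $f_t,r:\Omega\to\mathbb R$ are convex. We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The function $\psi$ is differentiable, and for some $\alpha>0$ and all $w,v\in\Omega$,

$$B_\psi(w,v)=\psi(w)-\psi(v)-\langle\nabla\psi(v),w-v\rangle\ge\frac\alpha2\|w-v\|^2 .$$

The starting point $w_1\in\Omega$ is arbitrary. As in the original theorem, the subgradients $g_t$ and the minimizers in Eq. (1) are assumed to exist. We write

$$\ell_t(w)=\psi(w_t)+\langle\nabla\psi(w_t),w-w_t\rangle$$

for the tangent plane of $\psi$ at $w_t$, so that $B_\psi(w,w_t)=\psi(w)-\ell_t(w)$.

## 4 The Regret Bound

We first show that, at a minimizer, $\psi$ may be replaced by its tangent plane.

**Lemma 1** *Let $h:\Omega\to\mathbb R$ be convex and let $y,u\in\Omega$. If $y$ minimizes $h+\psi$ on the segment $[y,u]$, then*

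$$h(y)+\psi(y)\le h(u)+\psi(y)+\langle\nabla\psi(y),u-y\rangle .$$

**Proof:** For $z=y+\varepsilon(u-y)$ with $0<\varepsilon\le1$, minimality and then convexity give

$$\psi(y)-\psi(z)\le h(z)-h(y)\le\varepsilon\,\big(h(u)-h(y)\big).$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. ■

The main theorem now takes one chain of inequalities.

**Theorem 2** *For every $u\in\Omega$, the iterates of Eq. (1) satisfy*

$$R(T,u)\le\frac1\eta B_\psi(u,w_1)+r(w_1)-r(u)+\frac\eta{2\alpha}\sum_{t=1}^T\|g_t\|_*^2 .$$

*In particular, Eq. (2) holds when $r\ge0$.*

**Proof:** The statement does not involve $w_{T+1}$, so redefine $w_{T+1}=u$. Up to a constant, the objective in Eq. (1) is $h_t+\psi$, where

$$h_t(w)=\eta\langle g_t,w-w_t\rangle+\eta r(w)-\ell_t(w)$$

is convex. Thus $w_{t+1}$ minimizes $h_t+\psi$ on $[w_{t+1},u]$ for all $t\le T$. (For $t=T$ the segment is a single point.) With $s=\|w_{t+1}-w_t\|$,

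$$\begin{aligned}
\eta r(w_{t+1})-\frac{\eta^2}{2\alpha}\|g_t\|_*^2
&\le \eta r(w_{t+1})-\eta\|g_t\|_*\,s+\frac\alpha2s^2 &&\text{(complete the square)}\\
&\le h_t(w_{t+1})+\psi(w_{t+1}) &&\text{(dual norm, strong convexity)}\\
&\le h_t(u)+\ell_{t+1}(u) &&\text{(Lemma 1)}\\
&\le \eta\big[f_t(u)-f_t(w_t)+r(u)\big]+\ell_{t+1}(u)-\ell_t(u) &&\text{(subgradient inequality).}
\end{aligned}$$

Sum over $t\le T$. Since $w_{T+1}=u$, the planes contribute $\psi(u)-\ell_1(u)=B_\psi(u,w_1)$, and $\sum_t r(w_{t+1})=\sum_t r(w_t)+r(u)-r(w_1)$. After division by $\eta$, this is the claim. ■

The proof differentiates $\psi$ only at $w_1,\dots,w_T$, because $\ell_{T+1}$ enters only through the value $\ell_{T+1}(u)=\psi(u)$. It therefore also covers the entropic mirror map with positive iterates and a comparator on the boundary of the simplex. Substituting the usual step size gives the usual rate.

**Corollary 3** *Let $D,G>0$. Suppose that $B_\psi(u,w_1)\le D^2$, that $r(w_1)\le r(u)$, and that $\|g_t\|_*\le G$ for all $t$. With $\eta=D\sqrt{2\alpha}/(G\sqrt T)$,*

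$$R(T,u)\le DG\sqrt{2T/\alpha}.$$

## 5 Logarithmic Regret for Strongly Convex Regularizers

Duchi et al. (2010) also treat regularizers that are $\lambda$-strongly convex with respect to $\psi$. Their condition gives $r-\lambda\psi$ a supporting plane at every point of $\Omega$, so this function is convex. The proof above then applies with weighted tangent planes.

**Theorem 4** *Suppose that $r-\lambda\psi$ is convex for some $\lambda>0$, and that round $t$ of Eq. (1) uses the step size $1/(\lambda t)$. Then for every $u\in\Omega$,*

$$R(T,u)\le\lambda B_\psi(u,w_1)+r(w_1)-r(u)+\sum_{t=1}^T\frac{\|g_t\|_*^2}{2\alpha\lambda t}.$$

**Proof:** Again set $w_{T+1}=u$. Up to a constant, $\lambda t$ times the objective in Eq. (1) is $h_t+\lambda(t+1)\psi$, where now

$$h_t(w)=\langle g_t,w-w_t\rangle+(r-\lambda\psi)(w)-\lambda t\,\ell_t(w)$$

is convex. The chain in Theorem 2, with Lemma 1 applied to $h_t/(\lambda(t+1))$, becomes

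$$\begin{aligned}
r(w_{t+1})-\frac{\|g_t\|_*^2}{2\alpha\lambda t}
&\le h_t(w_{t+1})+\lambda(t+1)\psi(w_{t+1})\\
&\le f_t(u)-f_t(w_t)+r(u)+\lambda\big[(t+1)\ell_{t+1}(u)-t\,\ell_t(u)-\psi(u)\big].
\end{aligned}$$

The brackets sum to $(T+1)\psi(u)-\ell_1(u)-T\psi(u)=B_\psi(u,w_1)$, and the terms $r(w_{t+1})$ sum as before. ■

If $r\ge0$, $r(w_1)=0$ and $\|g_t\|_*\le G$, the bound is at most $\lambda B_\psi(u,w_1)+G^2(1+\log T)/(2\alpha\lambda)$. This implies Theorem 7 of Duchi et al. (2010).

## 6 Comparison and Minimality

Compared with the original proof, Section 4 removes the subgradients of $r$, the subdifferential calculus behind the optimality condition, the regrouping of inner products, and the three-point identity. Compared with the baseline of Section 2, it never forms the divergences $B_\psi(u,w_t)$ for $t\ge2$, does not analyze the last update, and has no terminal terms to bound.

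The baseline is already short, so the second gain is modest. It can nevertheless be stated exactly. Berg Thomsen et al. (2026) measure a first-order convergence proof by its *hypothesis complexity*, the number of inequalities it draws from a fixed list. We adapt their measure using the following families, in which $v$ ranges over $\Omega$:

$$\begin{aligned}
&(\mathrm S_t)\quad f_t(v)\ge f_t(w_t)+\langle g_t,v-w_t\rangle, && t\le T,\\
&(\mathrm O_t)\quad \langle\eta g_t+\nabla\psi(w_{t+1})-\nabla\psi(w_t),\,v-w_{t+1}\rangle+\eta r(v)-\eta r(w_{t+1})\ge0, && t\le T,\\
&(\mathrm C_t)\quad B_\psi(v,w_t)\ge\tfrac\alpha2\|v-w_t\|^2, && t\le T+1,\\
&(\mathrm N)\quad\ r(v)\ge0 .
\end{aligned}$$

An *instance* is one family evaluated at one point $v$. Both Eq. (3) and our use of Lemma 1 amount to $(\mathrm O_t)$ at $v=u$. A derivation may use algebra and general inequalities for norms at no cost. It treats the points, the functions and the vector field $\nabla\psi$ as arbitrary, except for the instances it invokes.

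The original proof and the baseline each use $3T+2$ instances. They use one each of $(\mathrm S_t)$, $(\mathrm O_t)$ and $(\mathrm C_t)$ for every $t\le T$, then $(\mathrm C_{T+1})$ and $(\mathrm N)$ for the terminal terms. Our proof of Eq. (2) uses $3T$ instances, one from each of

$$(\mathrm S_1),\dots,(\mathrm S_T),\qquad(\mathrm O_1),\dots,(\mathrm O_{T-1}),\qquad(\mathrm C_1),\dots,(\mathrm C_T),\qquad(\mathrm N). \tag{4}$$

This number cannot be reduced.

**Proposition 5** *For each family in (4), there are data that satisfy every instance of all the other families and violate Eq. (2). Hence every derivation of Eq. (2) from the list above uses at least $3T$ instances.*

**Proof:** Take $\Omega=\mathbb R$, $\alpha=\eta=1$ and $\psi(w)=w^2/2$. Unless stated otherwise, $\nabla\psi(w)=w$, and $u$, $r$ and all $w_k$, $g_k$, $f_k$ are zero.

*Case I: omit $(\mathrm S_t)$.* Let $u=1$ and $f_t(w)=-w$. The other families do not involve $u$ or $f_t$. The regret is $1$ and the bound is $1/2$.

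*Case II: omit $(\mathrm O_t)$, where $t<T$.* Let $r(w)=|w|$ and $w_{t+1}=1$. Then $(\mathrm O_{t+1})$ reads $|v|-v\ge0$, and $(\mathrm O_k)$ reads $|v|\ge0$ for $k\notin\{t,t+1\}$. The families $(\mathrm S_k)$, $(\mathrm C_k)$ and $(\mathrm N)$ also hold. The regret is $1$ and the bound is $0$.

*Case III: omit $(\mathrm C_t)$, where $t\le T$.* Let $f_t(w)=w$, $g_t=1$, $w_t=1$, and $w_k=-1$ for $k>t$. Change the vector field at one point by setting $\nabla\psi(1)=0$. Then $g_k+\nabla\psi(w_{k+1})-\nabla\psi(w_k)=0$ for all $k$, so every $(\mathrm O_k)$ holds. For $k\ne t$ the field at $w_k$ is the true derivative, so $(\mathrm C_k)$ holds. The families $(\mathrm S_k)$ and $(\mathrm N)$ hold with equality. The regret is $1$, and the bound is at most $1/2$ because $B_\psi(0,w_1)\le0$.

*Case IV: omit $(\mathrm N)$.* Let $r\equiv-1$, which affects no other family. The regret is $0$ and the bound is $-1$. ■
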